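# The complexity of solving a nonmonotone system of equalities and inequalities under a uniform nonsingularity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable systems of $m$ inequalities and $n-m$ equalities in $n$ unknowns whose Jacobian satisfies $\|(f'(x)+\mu I)^{-1}\|\le K/\mu$ for all $x$ and all $\mu>0$. The case $K=1$ is the monotone one. Bounds on $K$, on the smoothness of $f$, and on the norm and slack of a solution are assumed known. If $f'$ is Lipschitz continuous and the slack has norm at most $D$, a regularized Newton algorithm reduces the constraint violation to $\sqrt{K^2-1}\,D+\delta$ in a number of steps polynomial in $1/\delta$ and independent of $m$ and $n$. For $K>1$ and a sufficiently large Lipschitz bound, every smaller multiple of $D$ needs a number of evaluations exponential in $m$. For $K>1$ and a bounded $p$th derivative, $p\ge2$, the worst-case number of evaluations over all dimensions for accuracy $\varepsilon$ lies between $\varepsilon^{-m+o(1)}$ and $O(\varepsilon^{-m-1/(p-1)})$. Even for $m=0$, no algorithm based on evaluations is polynomial in $n$ and $\log(1/\varepsilon)$ when $K>1$.

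*MSC:* 65H10, 65K05, 65Y20, 90C60

*Keywords:* System of equalities and inequalities; Regularized Newton algorithm; Global convergence; Oracle complexity; Covering number

## 1. Introduction

Smoothing-type algorithms turn a feasibility problem into a family of smooth equations and apply Newton's method to them. Huang, Zhang and Wu [1] proposed such an algorithm for inequalities. Zhang and Huang [2] extended it to the system

$$
f_{\mathcal I}(x)\le 0,\qquad f_{\mathcal E}(x)=0, \tag{1.1}
$$

where $\mathcal I=\{1,\dots,m\}$, $\mathcal E=\{m+1,\dots,n\}$ and $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Their approach asks for neither convexity nor monotonicity. Its structural hypothesis is only that

$$
f'(x)+\mu I\ \text{ is invertible for all } x\in\mathbb R^n,\ \mu>0. \tag{1.2}
$$

Does a hypothesis of this kind allow nonmonotone systems to be solved globally, and at what cost? The global convergence theorem of [2] does not settle this. It combines (1.2) with a growth condition, and we show in Proposition 2.1 that no map satisfies both. On the other hand, every system can be rewritten so that (1.2) holds. We therefore study the uniform version of (1.2),

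$$
\|(f'(x)+\mu I)^{-1}\|\le K/\mu\quad\text{for all } x\in\mathbb R^n,\ \mu>0, \tag{1.3}
$$

and replace the growth condition by solvability. Necessarily $K\ge1$, and (1.3) holds with $K=1$ exactly when $f$ is monotone.

Put $\kappa:=\sqrt{K^2-1}$, and call $f_{\mathcal I}(x^*)$ the *slack* of a solution $x^*$. Suppose that some solution has norm at most $R$ and a slack of norm at most $D$, and that these constants are known. We prove the following.

* **The accuracy threshold is $\kappa D$.** If $f'$ is $M$-Lipschitz, the violation $\kappa D+\delta$ is reached in a number of Newton steps polynomial in $1/\delta$ and independent of $m$ and $n$ (Theorem 4.1). If $K>1$ and $MR^2$ is large enough, any smaller multiple of $D$ needs $e^{\Omega(m)}$ evaluations (Corollary 5.3). The cost below the threshold is, up to a polynomial factor, the covering number of the set of possible slacks at a radius close to $\varepsilon/\kappa$ (Theorem 5.2, under a similar condition on $MR^2$).
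* **Each inequality costs a factor $1/\varepsilon$.** Fix $K>1$, $R$, $D$ and a bound on the $p$th derivative, $p\ge2$. The worst-case number of evaluations of $f$ and its derivatives, over all dimensions, lies between $\varepsilon^{-m+o(1)}$ and $O(\varepsilon^{-m-1/(p-1)})$ (Theorem 5.4). The number of equalities plays no role in the upper bound, and no finite order of smoothness lowers the exponent $m$.
* **High accuracy is intractable for every $K>1$.** Even when $m=0$, deterministic algorithms need $2^n$ evaluations for accuracy $c^n$, where $c=c(K)>0$. Randomized algorithms need as many for accuracy $c^{n^2}$ (Theorem 6.1).

Condition (1.3) is not new. Resolvent bounds of this type occur in Ramm's continuous Newton methods for equations [3]. Kovalev and Onninen [4] derived (1.3) from a bound on the angle between $f'(x)v$ and $v$, and used it to prove invertibility theorems. These works do not treat inequalities. Recent complexity bounds for nonmonotone problems concern, among others, cohypomonotone and weak Minty inclusions [5] and Gauss–Newton methods [6].

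The closest analogue of our threshold is due to Diakonikolas [7]. For a $\gamma$-Lipschitz self-map of a convex set of diameter $d$, with $1<\gamma<2$, she computes a point with fixed-point residual close to $(\gamma-1)d$. The exponential lower bound of [8] applies to residuals that are smaller by a constant factor. In that setting the equation itself is hard. Under (1.3), equations can be solved to any accuracy at a dimension-free cost, and the threshold comes from the inequalities alone.

At high accuracy, the ellipsoid method is polynomial for monotone problems [9], and it has been extended to problems satisfying Minty-type conditions [10,11]. Exponential lower bounds are known for general fixed-point and min-max problems [8,12] and for a constrained class of uniformly nondegenerate problems [13]. We know of no earlier complexity result for (1.1) under (1.3) with $K>1$.

Section 2 discusses the assumptions and reformulates (1.1). Section 3 states the algorithm, and Section 4 proves its global convergence. Section 5 gives the lower bounds for systems with inequalities, and Section 6 treats equations at high accuracy. Section 7 contains some final remarks.

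We use Euclidean norms and the induced operator norms. Let $\mathcal C:=\mathbb R^m_-\times\{0\}\subset\mathbb R^n$, and let $\Pi$ be the projection onto $\mathcal C$. The *violation* of $x$ is
$$
\rho(x):=\operatorname{dist}(f(x),\mathcal C)=\|(f_{\mathcal I}(x)_+,f_{\mathcal E}(x))\|,
$$
and $x$ is an *$\varepsilon$-solution* if $\rho(x)\le\varepsilon$. We put $S_D:=\{s\in\mathbb R^m_-:\|s\|\le D\}$. For $S\subset\mathbb R^m$, $\mathcal N(S,r)$ is the least number of closed balls of radius $r$ that cover $S$. Finally, $\chi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le4$.

## 2. Regularized reformulation of (1.1)

The growth condition in [2, Assumption 4.1] is the following.

**(G)** Whenever $\|x^k\|\to\infty$ and $\{\mu_k\}\subset[0,\infty)$ is bounded, some index $i$ satisfies
$$
\limsup_{k\to\infty}\,\bigl(f_i(x^k)+\mu_kx_i^k\bigr)=+\infty\quad\text{or}\quad\limsup_{k\to\infty}\,\mu_k\bigl(f_i(x^k)+\mu_kx^k_i\bigr)=-\infty .
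$$

**Proposition 2.1.**

(i) *No continuously differentiable map satisfies both (1.2) and (G).*

(ii) *Every finite system of continuously differentiable equalities and inequalities can be put in the form (1.1), with (1.2) satisfied, by adding unused variables and trivial equations.*

**Proof.** (i) Suppose that both conditions hold. By (G), the homotopy $(\mu,x)\mapsto f(x)+\mu x$ is proper on $[0,1]\times\mathbb R^n$. Hence the proper maps $f$ and $f+I$ have the same Brouwer degree. By (1.2), $\det(f'(x)+\mu I)$ does not vanish for $\mu\ge1$, and it is positive for large $\mu$. Thus $\det(f'(x)+I)>0$ everywhere. Computing the degree of $f+I$ at the value $f(0)$ shows that it is positive. Therefore $f$ is surjective.

Choose $x^k$ with $f(x^k)=-k(1,\dots,1)$, so that $\|x^k\|\to\infty$. Put $\mu_k:=1/(k+\|x^k\|)$. For every $i$ we have $f_i(x^k)+\mu_kx_i^k\le0$ and $\mu_k(f_i(x^k)+\mu_kx^k_i)\ge-2$. This contradicts (G).

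(ii) Let $g:\mathbb R^d\to\mathbb R^l$ list the constraint functions, inequalities first. The map $f(u,y):=(g(y),0)$ on $\mathbb R^l\times\mathbb R^d$ has a nilpotent Jacobian, so it satisfies (1.2). □

We use the following assumption instead. Its data are $K\ge1$, $M,R,D>0$, an integer $p\ge2$ and a nonempty set $S\subset S_D$.

**Assumption 2.1.** The map $f$ satisfies (1.3), its derivative of order $p-1$ is $M$-Lipschitz, and (1.1) has a solution $x^*$ with $\|x^*\|\le R$ and $f_{\mathcal I}(x^*)\in S$.

Let $\mathcal F_p(S)$ be the class of these maps in all dimensions $n\ge m$. We write $s^*:=f(x^*)\in\mathcal C$ and define
$$
H(\mu,x,s):=f(x)+\mu x-s .
$$
Then $x$ solves (1.1) if and only if $H(0,x,s)=0$ for some $s\in\mathcal C$. More generally,
$$
\rho(x)\le\mu\|x\|+\|H(\mu,x,s)\|\qquad(\mu\ge0,\ s\in\mathcal C). \tag{2.1}
$$

Hadamard's theorem [14, Section 5.3] states that a $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ with $\|g'(x)^{-1}\|\le\beta$ everywhere is a diffeomorphism of $\mathbb R^n$. Its inverse is then $\beta$-Lipschitz. Hence (1.3) implies that $H(\mu,\cdot,s)$ has a unique zero $x(\mu,s)$ for each $\mu>0$, and that
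$$
\|x-y\|\le\frac K\mu\,\|H(\mu,x,s)-H(\mu,y,s)\| . \tag{2.2}
$$
The constant $\kappa$ enters through the next lemma.

**Lemma 2.2.** *Suppose that (1.3) holds. Let $x\ne y$, $\mu>0$, $e:=(x-y)/\|x-y\|$ and $a:=f(x)-f(y)+\mu(x-y)$. Then*
$$
\langle a,e\rangle\ge\mu\|x-y\|-\kappa\|a\| .
$$

**Proof.** Write $u:=f(x)-f(y)=\alpha e+w$ with $w\perp e$. By (2.2), $\|u+\nu e\|\ge\nu/K$ for all $\nu>0$. If $\alpha<0$, take $\nu=\|u\|^2/|\alpha|$. Then
$$
\|u+\nu e\|^2=\nu^2-\|u\|^2=\nu^2\|w\|^2/\|u\|^2 .
$$
Thus $\|u\|\le K\|w\|$, that is, $|\alpha|\le\kappa\|w\|$. So $\alpha\ge-\kappa\|w\|$ in all cases. It remains to note that $\langle a,e\rangle=\alpha+\mu\|x-y\|$ and $\|w\|\le\|a\|$. □

We also need a way of verifying (1.3). From now on, $\eta:=\kappa/(3K)<1/3$. The last step of the next proof is that of [4, Lemma 10].

**Lemma 2.3.** *Let $A$ and $\Lambda$ be square matrices with $\langle\Lambda v,v\rangle\ge0$ for all $v$. Suppose that*
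$$
(I+N)A=\Lambda(I+U),\qquad\|N\|\le\eta,\quad\|U\|\le\eta .
$$
*Then $\|(A+\mu I)^{-1}\|\le K/\mu$ for all $\mu>0$. In particular, this holds if $A=(I+E)\Lambda$ with $\|E\|\le\eta/2$.*

**Proof.** For $u=Av$ we have
$$
0\le\langle u+Nu,\,v+Uv\rangle\le\langle u,v\rangle+3\eta\|u\|\|v\| .
$$
Completing the square gives $\|u+\mu v\|^2\ge(1-9\eta^2)\mu^2\|v\|^2=\mu^2\|v\|^2/K^2$. For the last claim take $N=(I+E)^{-1}-I$ and $U=0$. □

Thus (1.3) holds for a monotone map after nonlinear changes of variables in its domain and range whose Jacobians are within $\eta/2$ of $I$. By the Neumann series, it also holds for $f=I-T$ if $T$ is continuously differentiable and nonexpansive in some norm $|\cdot|$ with $\|v\|\le|v|\le K\|v\|$.

## 3. A regularized Newton algorithm

In this section $p=2$. As in [2], the algorithm updates a triple $(\mu,x,s)$ and solves one linear system in each iteration. It starts from a guess $s^0$ of $s^*$. It first lowers $\mu$ to a fixed level and then moves $s$ within $\mathcal C$ in the direction $-x$.

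**Algorithm 3.1** (*A Regularized Newton Algorithm with Slack Correction*).

**Step 0.** Choose $s^0\in\mathcal C$, $r\ge0$ and $\delta\in(0,MR^2]$. Set $x^0:=0$, $k:=0$ and
$$
q:=K+\frac r\delta,\quad X:=5q^3R,\quad\mu_0:=2KMX,\quad\mu_*:=\frac{\delta}{12qR},\quad\tau(\mu):=\frac{\mu^2}{K^2M}.
$$

**Step 1.** Solve $(f'(x^k)+\mu_kI)\Delta x^k=-H(\mu_k,x^k,s^k)$ and set $x^{k+1}:=x^k+\Delta x^k$.

**Step 2.** If $\rho(x^{k+1})\le\kappa r+\delta$ and $\|x^{k+1}\|\le2X$, stop and return $x^{k+1}$.

**Step 3.** If $\mu_k>\mu_*$, set $s^{k+1}:=s^k$ and
$$
\mu_{k+1}:=\max\{\mu_*,\ \mu_k-\tau(\mu_k)/(16X)\}.
$$

**Step 4.** If $\mu_k=\mu_*$, set $\mu_{k+1}:=\mu_*$ and, with the convention $0/0=0$,
$$
s^{k+1}:=\Pi\Bigl(s^k-\frac{\tau(\mu_*)}{2}\,\frac{x^{k+1}}{\|x^{k+1}\|}\Bigr).
$$

**Step 5.** Set $k:=k+1$ and go to Step 1.

The algorithm is well defined by (1.3). Note that $\mu_*\le MR\le\mu_0$. The next lemma collects its basic properties.

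**Lemma 3.1.** *Let $f\in\mathcal F_2(S)$ and $\|s^0-s^*\|\le r$.*

(i) *If $\mu\ge\mu_*$ and $\|s-s^*\|\le r$, then $\|x(\mu,s)\|\le X$.*

(ii) *We have $\tau(\mu_*)\le\mu_*R$. If $0<\mu\le\mu_0$, then $K\tau(\mu)/\mu\le2X$. If $\mu'\ge\frac78\mu$, then $\tau(\mu')\ge\frac58\tau(\mu)$.*

(iii) *If $k=0$ or $\|H(\mu_k,x^k,s^k)\|\le\tau(\mu_k)$, then $\|H(\mu_k,x^{k+1},s^k)\|\le\tau(\mu_k)/2$.*

**Proof.** (i) Since $\|H(\mu,x^*,s)\|\le r+\mu R$, inequality (2.2) gives
$$
\|x(\mu,s)\|\le(K+1)R+Kr/\mu_* .
$$
The first term is at most $2q^3R$. The second is at most $3q^3R$, because $Kr/\delta\le q^2/4$.

(ii) These follow from $\mu_*\le MR$, from $\mu_0=2KMX$ and from $(7/8)^2\ge5/8$, respectively.

(iii) Taylor's formula gives $\|H(\mu_k,x^{k+1},s^k)\|\le M\|\Delta x^k\|^2/2$. It therefore suffices to show that $\|\Delta x^k\|\le\mu_k/(KM)$. If $\|H(\mu_k,x^k,s^k)\|\le\tau(\mu_k)$, this follows from (1.3). For $k=0$, put $\bar x:=x(\mu_0,s^0)$. Taylor's formula, (1.3) and (i) give
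$$
\|x^1-\bar x\|\le\frac{KM}{2\mu_0}\|\bar x\|^2\le\frac X4 .
$$
Hence $\|\Delta x^0\|\le2X=\mu_0/(KM)$. □

## 4. Global convergence of Algorithm 3.1

**Theorem 4.1.** *Let $f\in\mathcal F_2(S)$ and $\|s^0-s^*\|\le r$. Then Algorithm 3.1 returns a point $x$ with*
$$
\rho(x)\le\kappa r+\delta,\qquad\|x\|\le10q^3R,
$$
*after evaluating $f$ and $f'$ at no more than $10^3q^6MR^2/\delta$ points. In particular, $s^0=0$ and $r=D$ give $\rho(x)\le\kappa D+\delta$.*

**Proof.** We prove by induction that every iteration satisfies
$$
\|s^k-s^*\|\le r,\qquad\|H(\mu_k,x^{k+1},s^k)\|\le\tau(\mu_k)/2 . \tag{4.1}
$$
For $k=0$ this follows from Lemma 3.1(iii). Suppose that (4.1) holds for $k$. By (2.2) and Lemma 3.1(i) and (ii),
$$
\|x^{k+1}\|\le X+\frac{K\tau(\mu_k)}{2\mu_k}\le2X .
$$
So if the algorithm does not stop, then $\rho(x^{k+1})>\kappa r+\delta$. By Lemma 3.1(iii), it suffices to show that
$$
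\|s^{k+1}-s^*\|\le r,\qquad\|H(\mu_{k+1},x^{k+1},s^{k+1})\|\le\tau(\mu_{k+1}). \tag{4.2}
$$

*Part 1. The update in Step 3.* Here $s$ does not change, and $\mu_k-\mu_{k+1}\le\tau(\mu_k)/(16X)\le\mu_k/8$. The residual grows by at most $(\mu_k-\mu_{k+1})\|x^{k+1}\|\le\tau(\mu_k)/8$. It is therefore at most $\frac58\tau(\mu_k)\le\tau(\mu_{k+1})$, which gives (4.2).

*Part 2. The update in Step 4.* Put $t:=\tau(\mu_*)/2$. Since $s^k\in\mathcal C$, we have $\|s^{k+1}-s^k\|\le t$. This gives the second inequality in (4.2).

For the first, write
$$
x:=x^{k+1},\quad s:=s^k,\quad h:=H(\mu_*,x,s),\quad\omega:=\mu_*R=\frac{\delta}{12q}.
$$
Then $\|h\|\le t\le\omega$, and (2.1) yields
$$
\mu_*\|x\|\ge\kappa r+\delta-\omega\ge\frac\delta2,\qquad\mu_*\|x-x^*\|\ge\kappa r+\delta-2\omega>0 .
$$
Apply Lemma 2.2 to $x$ and $x^*$ with $\mu=\mu_*$. Its vector $a$ equals $s-s^*+h-\mu_*x^*$, which is within $2\omega$ of $s-s^*$. With $e:=(x-x^*)/\|x-x^*\|$ we obtain
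$$
\langle s-s^*,e\rangle\ge(\kappa r+\delta-2\omega)-\kappa(r+2\omega)-2\omega\ge\delta-6K\omega .
$$
Moreover, $\|e-x/\|x\|\|\le2R/\|x\|\le4\omega/\delta$. Hence
$$
\Bigl\langle s-s^*,\frac{x}{\|x\|}\Bigr\rangle\ge\delta-6K\omega-\frac{4r\omega}{\delta}\ge\delta-6q\omega=\frac\delta2 .
$$
Since $\Pi$ is nonexpansive, $s^*\in\mathcal C$ and $t\le\delta/2$, it follows that
$$
\|s^{k+1}-s^*\|^2\le\|s^k-s^*\|^2-t\delta+t^2\le\|s^k-s^*\|^2-\tau(\mu_*)\delta/4 . \tag{4.3}
$$
This proves (4.2).

*Part 3. The number of iterations.* Each update in Step 3, except possibly the last, increases $1/\mu$ by at least $1/(16K^2MX)$. The number of these updates is thus at most
$$
1+16K^2MX/\mu_*\le1+960\,q^6MR^2/\delta .
$$
By (4.3), the number of updates in Step 4 is at most
$$
\frac{4r^2}{\tau(\mu_*)\delta}=576\,q^2\Bigl(\frac{Kr}\delta\Bigr)^2\frac{MR^2}\delta\le36\,q^6\frac{MR^2}\delta .
$$
The number of evaluation points is the number of updates plus two. Since $q^6MR^2/\delta\ge1$, the bound follows. □

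For higher accuracy we use several guesses $s^0$.

**Corollary 4.2.** *Let $f\in\mathcal F_2(S)$.*

(i) *For $r>0$ and $0<\delta\le MR^2$, a $(\kappa r+\delta)$-solution can be found with at most $10^3q^6(MR^2/\delta)\,\mathcal N(S,r)$ evaluations and Newton steps.*

(ii) *For $0<\varepsilon\le MR^2$, an $\varepsilon$-solution $x_\varepsilon$ with $\|x_\varepsilon\|\le80K^3R$ can be found with*
$$
O\Bigl(K^6\,\frac{MR^2}{\varepsilon}\Bigl(1+\frac{4KD}\varepsilon\Bigr)^m\Bigr)
$$
*evaluations and Newton steps, where the implied constant is absolute. Every accumulation point of $x_\varepsilon$ as $\varepsilon\to0$ solves (1.1).*

**Proof.** (i) Cover $S$ by $\mathcal N(S,r)$ balls of radius $r$. Projecting their centers onto $\mathbb R^m_-$ preserves the covering property. Run Algorithm 3.1 from each center, padded with zeros, and abandon a run when it has used the number of evaluations in Theorem 4.1. At least one run stops in Step 2.

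(ii) Take $r=\varepsilon/(2K)$ and $\delta=\varepsilon/2$. Then $q\le2K$ and $\kappa r+\delta\le\varepsilon$. Comparison of volumes gives $\mathcal N(S,r)\le(1+2D/r)^m$. The last claim follows from the continuity of $\rho$. □

Higher derivatives reduce the cost of each run. The next result counts evaluations only, and not the work of solving its polynomial subproblems.

**Theorem 4.3.** *Fix $p\ge2$, $m$, $K$, $M$, $R$ and $D$. As $\varepsilon\to0$, an $\varepsilon$-solution for any $f\in\mathcal F_p(S_D)$ can be found by evaluating $f,f',\dots,f^{(p-1)}$ at $O(\varepsilon^{-m-1/(p-1)})$ points. The implied constant does not depend on $n$.*

**Proof.** Take $r$ and $\delta$ as in Corollary 4.2(ii). Then $q$ and $X$ do not depend on $\varepsilon$, and $\mu_*$ is proportional to $\varepsilon$. Put $\nu:=1/(p-1)$, and replace $\tau$ and $\mu_0$ in Algorithm 3.1 by
$$
\tau(\mu):=\frac{\mu\,\ell(\mu)}K,\qquad\mu_0:=2KM(2X)^{p-1},\qquad\text{where }\ \ell(\mu):=\Bigl(\frac{\mu}{2KM}\Bigr)^{\nu}.
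$$
In Step 1, form the Taylor polynomial of degree $p-1$ of $H(\mu_k,\cdot,s^k)$ at $x^k$. Let $x^{k+1}$ minimize its norm on the ball of radius $\ell(\mu_k)$ about $x^k$.

Suppose that $\|s^0-s^*\|\le r$. For small $\varepsilon$ we have $\mu_*\le\mu_0$ and $\ell(\mu_*)\le R$. Since $\ell(\mu_0)=2X$ and $1+\nu\le2$, parts (i) and (ii) of Lemma 3.1 still hold. Under either hypothesis of part (iii), the ball contains $x(\mu_k,s^k)$, by part (i) or by (2.2). The Taylor remainder on the ball is at most $M\ell(\mu_k)^p/2$. Hence
$$
\|H(\mu_k,x^{k+1},s^k)\|\le M\ell(\mu_k)^p=\tau(\mu_k)/2,
$$
and part (iii) holds too.

The proofs of (4.1) and (4.3) thus apply unchanged. Each update in Step 3, except possibly the last, multiplies $\mu$ by $1-(\mu/\mu_0)^\nu/(8K)$. It therefore increases $\mu^{-\nu}$ by at least $\nu\mu_0^{-\nu}/(8K)$, so there are $O(\varepsilon^{-\nu})$ such updates. The number of updates in Step 4 is at most $4r^2/(\tau(\mu_*)\delta)=O(\varepsilon^{-\nu})$. We conclude by trying $O(\varepsilon^{-m})$ centers as before. □

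## 5. Sharpness of the convergence results

In this section and the next, $K>1$. An algorithm knows $n$ and the parameters of the class. It chooses query points adaptively and receives, at each of them, the value of $f$ and all derivatives that exist there. It *succeeds* if one of its query points is an $\varepsilon$-solution, so the output counts as a query. A randomized algorithm must succeed with probability at least $1/2$ on every instance. Other computation is free.

Let $T_p(\varepsilon,S)$ be the least number of queries with which a deterministic algorithm succeeds on all of $\mathcal F_p(S)$. We use the classical device of hiding a local perturbation [15].

**Lemma 5.1.** *Let $f_0$ be a fixed smooth map. Consider a family of smooth maps $f$, each of which equals $f_0$ outside a closed set $Z_f$ containing all its $\varepsilon$-solutions.*

(i) *If a deterministic algorithm succeeds on the family with $N$ queries, then some set of at most $N$ points meets every $Z_f$.*

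(ii) *Suppose that, for some distribution on the family, each point belongs to $Z_f$ with probability at most $\sigma$. Then a randomized algorithm needs at least $1/(2\sigma)$ queries.*

**Proof.** Fix the random choices of the algorithm, if any, and run it on $f_0$ for $N$ queries. If these points avoid $Z_f$, the run on $f$ is identical and fails. This proves (i). In (ii), it shows that the average probability of success is at most $N\sigma$. □

**Theorem 5.2.** *Let $K>1$, $m\ge1$, $0<\delta<\varepsilon$ and $MR^2\ge\max\{\delta,\,4\kappa^2D^2/\delta\}$. Then, for every nonempty $S\subset S_D$,*
$$
\mathcal N\Bigl(S,\frac{\varepsilon+\delta}{\kappa}\Bigr)\le T_2(\varepsilon,S)\le10^3\Bigl(K+\frac{\varepsilon}{\kappa\delta}\Bigr)^6\frac{MR^2}{\delta}\;\mathcal N\Bigl(S,\frac{\varepsilon-\delta}{\kappa}\Bigr).
$$
*The lower bound already holds for $n=m+1$.*

**Proof.** The upper bound follows from Corollary 4.2(i).

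For the lower bound put $r:=(\varepsilon+\delta)/\kappa$. Choose a smooth function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, with $\psi'$ supported in $(0,r)$, and with
$$
0\le\psi'\le\kappa,\qquad\psi'=\kappa\ \text{ on }\Bigl[\frac\delta{2\kappa},\,r-\frac\delta{2\kappa}\Bigr],\qquad|\psi''|\le\frac{4\kappa^2}\delta .
$$
Then $\psi(r)>\kappa r-\delta=\varepsilon$. Let $\lambda:=D/R$. For $\bar s\in S$ define
$$
f_{\bar s}(y,t):=\bigl(\lambda y,\ \psi(\|\lambda y-\bar s\|)\bigr),\qquad(y,t)\in\mathbb R^m\times\mathbb R .
$$
The point $(\bar s/\lambda,0)$ is a solution with slack $\bar s$ and norm at most $R$. The Hessian of $\psi(\|\cdot\|)$ at radius $\xi$ has its eigenvalues among $\psi''(\xi)$ and $\psi'(\xi)/\xi$. Hence $f_{\bar s}'$ is Lipschitz with constant $4\kappa^2\lambda^2/\delta\le M$.

To verify (1.3), write
$$
f_{\bar s}'=\lambda P,\qquad P=\begin{pmatrix}I&0\\ v^{\mathrm T}&0\end{pmatrix},\qquad\|v\|\le\kappa .
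$$
Since $P^2=P$,
$$
\mu(\lambda P+\mu I)^{-1}=\frac{\mu}{\lambda+\mu}I+\frac{\lambda}{\lambda+\mu}(I-P).
$$
Here $\|I-P\|=\sqrt{1+\|v\|^2}\le K$. Thus $f_{\bar s}\in\mathcal F_2(S)$.

Outside $Z_{\bar s}:=\{(y,t):\|\lambda y-\bar s\|\le r\}$, the map $f_{\bar s}$ equals $f_0(y,t):=(\lambda y,\psi(r))$, and the violation exceeds $\varepsilon$. If $N$ points meet every $Z_{\bar s}$, then $N$ balls of radius $r$ cover $S$. Lemma 5.1(i) completes the proof. □

It follows that the constant $\kappa$ in Theorem 4.1 cannot be lowered.

**Corollary 5.3.** *Let $K>1$, $0<\theta<1/3$ and $MR^2\ge4\kappa D/\theta$. Put $b:=\lceil4/\theta\rceil$ and suppose that $m\ge b$. On $\mathcal F_2(S_D)$:*

(i) *Algorithm 3.1 reaches the violation $(1+\theta)\kappa D$ in a number of steps bounded independently of $m$ and $n$;*

(ii) *every randomized algorithm needs at least $\frac12\exp(\theta\lfloor m/b\rfloor/8)$ queries to reach the violation $(1-2\theta)\kappa D$.*

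**Proof.** Put $\delta:=\theta\kappa D$. Part (i) is Theorem 4.1. For (ii), use the maps $f_{\bar s}$ with $\varepsilon=(1-2\theta)\kappa D$, so that $r=(1-\theta)D$.

Take $l:=\lfloor m/b\rfloor$ disjoint blocks of $b$ coordinates. In each block independently, set one uniformly chosen coordinate of $\bar s$ equal to $-D/\sqrt l$. Set all other coordinates to zero. Then $\|\bar s\|=D$ and $\|\mathbb E\bar s\|=D/\sqrt b\le\sqrt\theta D/2$.

Fix $z\in\mathbb R^m$. If $\|z-\bar s\|\le r$, then $z\neq0$ and
$$
2\langle z,\bar s\rangle\ge\|z\|^2+\theta D^2\ge2\sqrt\theta\,D\|z\| .
$$
So $\langle z/\|z\|,\bar s\rangle$ exceeds its mean by at least $\sqrt\theta D/2$. This variable is a sum of independent terms, one for each block, whose ranges have squared lengths summing to at most $4D^2/l$. By Hoeffding's inequality [16], the event has probability at most $\exp(-\theta l/8)$. Now apply Lemma 5.1(ii). □

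Theorem 5.2 requires $MR^2$ to grow as $\varepsilon\to0$. If the $p$th derivative is kept bounded, a hidden well of depth $\varepsilon$ must have width of order at least $\varepsilon^{1/p}$, and this construction only gives $\varepsilon^{-m/p}$. The next theorem recovers the exponent $m$. Its proof uses additional equalities to spread nearby slacks far apart in the $x$-space. It iterates an oscillating function, a device also used for depth separation in neural networks [17].

**Theorem 5.4.** *Fix $K>1$, $m\ge1$, $p\ge2$ and $M,R,D>0$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$,*
$$
\varepsilon^{-m}\exp\bigl(-C\sqrt{\log(1/\varepsilon)}\,\bigr)\le T_p(\varepsilon,S_D)\le C\,\varepsilon^{-m-1/(p-1)} .
$$
*The lower bound also holds for randomized algorithms, in dimension $n=O(\sqrt{\log(1/\varepsilon)})$.*

**Proof.** The upper bound is Theorem 4.3. We prove the lower bound in three parts. Constants may depend on $K,m,p,M,R$ and $D$.

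*Part 1. A system with many separated solutions.* Let $J$ and $b$ be positive integers. Put
$$
\gamma:=\Bigl(\frac{\eta}{8\pi b}\Bigr)^{1/p},\qquad\ell:=\frac{\gamma^J}{4b},
$$
and suppose that $b$ is so large that $\gamma\le1/2$. For $(w_0,\dots,w_J)\in\mathbb R^{J+1}$ write $u_j:=w_j/\gamma^j$, and define
$$
g_0:=w_0-1,\qquad g_j:=\gamma^{pj}\bigl(u_j-\sin(2\pi b\,u_{j-1})\bigr)\quad(1\le j\le J).
$$
The Jacobian with respect to $w$ is $(I+E)\operatorname{diag}(\gamma^{(p-1)j})$. Here $E$ is subdiagonal, with entries of modulus at most $2\pi b\gamma^p=\eta/4$. Each $g_j$ is nonlinear in $w_{j-1}$ only, so $\|g^{(p)}\|\le(2\pi b)^p$.

Given $(i_0,\dots,i_{J-1})\in\{0,\dots,b-1\}^J$, set $u_J:=0$ and, for $j=J-1,\dots,0$,
$$
u_j:=\frac1b\Bigl(i_j+\frac{\arcsin u_{j+1}}{2\pi}\Bigr)\in\Bigl[\frac{i_j}b,\frac{i_j+1/4}b\Bigr]\subset[0,1].
$$
The resulting point satisfies $-1\le g_0\le0$, $g_1=\dots=g_J=0$ and $\|w\|\le2$. Different strings give points at distance at least $3\ell$.

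Let $G$ be the direct sum of $m$ copies of $g$. Its components $g_0$ are the inequalities, and the others are equalities. We obtain a set $W$ of $b^{mJ}$ solutions at mutual distance at least $3\ell$. Each has norm at most $2\sqrt m$ and a slack of norm at most $\sqrt m$.

*Part 2. Hiding one solution.* Put $a:=\eta\gamma^{(p-1)J}\ell/32$. For $\bar w\in W$, add a variable $t$ and one equality:
$$
F_{\bar w}(w,t):=\Bigl(G(w),\ a\bigl[1-\chi(\|w-\bar w\|^2/\ell^2)\bigr]\Bigr).
$$
The point $(\bar w,0)$ is a solution. The gradient of the last component has norm at most $8a/\ell=\eta\gamma^{(p-1)J}/4$. Hence $F_{\bar w}'=(I+\tilde E)\Lambda$, where $\Lambda$ is diagonal with entries $\gamma^{(p-1)j}$ and a final zero, and $\|\tilde E\|\le\eta/4+\eta/4$. By Lemma 2.3, $F_{\bar w}$ satisfies (1.3).

The $p$th derivative of the last component is $O(a/\ell^p)=O(b^{p-1})$. Thus $\|F^{(p)}_{\bar w}\|=O(b^p)$, uniformly in $J$.

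Condition (1.3) is preserved by positive scalings of the argument and of the value. It is also preserved when variables and components are permuted in the same way, so we may list the inequalities first. Therefore, for a small constant $c_1>0$,
$$
f_{\bar w}(x):=c_1b^{-p}F_{\bar w}\bigl(2\sqrt m\,x/R\bigr)
$$
belongs to $\mathcal F_p(S_D)$. Outside the rescaled cylinder $\|w-\bar w\|\le\ell$, it equals a map that does not depend on $\bar w$. Its last component there is
$$
c_1b^{-p}a=c_2\,b^{-p-1}\Bigl(\frac\eta{8\pi b}\Bigr)^J \tag{5.1}
$$
for a constant $c_2>0$. The cylinders are disjoint. If (5.1) exceeds $\varepsilon$, Lemma 5.1(ii) with uniform $\bar w$ shows that $b^{mJ}/2$ queries are needed.

*Part 3. Choice of parameters.* Take $J:=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$, and let $b$ be the largest integer for which (5.1) exceeds $\varepsilon$. As $\varepsilon\to0$,
$$
(J+p+1)\log b=\log(1/\varepsilon)+O(J).
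$$
Hence $b\to\infty$, $\log b=O(J)$ and $J\log b\ge\log(1/\varepsilon)-O(J)$. This gives the lower bound, with $n=m(J+1)+1$. □

**Remark 5.1.** For $K=1$, Theorem 4.1 gives a bound polynomial in $1/\varepsilon$ and independent of $m$. Theorem 5.4 shows that this is lost for every $K>1$. The Jacobians of the hard instances in this section are triangular with nonnegative diagonal, up to a permutation. The lower bounds therefore persist if $f'(x)$ is also required to be a $P_0$-matrix.

## 6. Further discussions: equations at high accuracy

For $m=0$, Corollary 4.2 gives $O(K^6MR^2/\varepsilon)$ Newton steps in every dimension. For monotone Lipschitz maps, the ellipsoid method replaces the dependence on $1/\varepsilon$ by a polynomial in $n$ and $\log(1/\varepsilon)$. We show that no such improvement exists for $K>1$.

**Theorem 6.1.** *For every $K>1$ there is $c\in(0,1)$ with the following property. Let $m=0$, $p=2$, $M=R=1$ and $n\ge1$, and consider the $1$-Lipschitz $C^\infty$ maps of $\mathbb R^n$ that satisfy Assumption 2.1. On this class, a deterministic algorithm needs at least $2^n$ queries to find a $c^n$-solution. A randomized algorithm needs at least $2^n$ queries to find a $c^{n^2}$-solution.*

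**Proof.** We build a system whose $j$th equation is visible only where the preceding ones are nearly satisfied. Correcting the $j$th unknown then forces the algorithm to solve the preceding equations again. For $x\in\mathbb R^n$, call $x_{>j}:=(x_{j+1},\dots,x_n)$ the *$j$th tail* of $x$, and put $x_{\ge j}:=(x_j,x_{>j})$.

*Part 1. The maps.* Let $\Gamma\ge2$, $B:=21\Gamma$ and $r_j:=B^j$. Let $a_j:\mathbb R^{n-j}\to\mathbb R$ be smooth functions with
$$
|a_j|\le\Gamma r_j,\qquad\|\nabla a_j\|\le\Gamma,\qquad\|\nabla^2a_j\|\le\Gamma . \tag{6.1}
$$
In particular, $a_n$ is a constant. Starting from $t_1:=0$, define functions of $x$ by
$$
g_j:=x_j-\chi(t_j)\,a_j(x_{>j}),\qquad t_{j+1}:=2t_j+g_j^2/r_j^2\qquad(1\le j\le n).
$$
Setting $x_j=a_j(x_{>j})$ for $j=n,\dots,1$ gives a zero of $g$ of norm at most $2\Gamma B^n$.

Differentiation gives $(I+N_0)g'=I+U_0$, where the only nonzero entries are
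$$
(N_0)_{ji}=\chi'(t_j)\,a_j\,2^{j-i}g_i/r_i^2\quad(i<j),\qquad(U_0)_{jl}=-\chi(t_j)\,\partial_la_j\quad(l>j).
$$
Row $j$ of both matrices vanishes where $t_j\ge1$. Where $t_j\le1$, we have $|g_i|\le r_i$ for all $i<j$. Hence $|(N_0)_{ji}|\le4\Gamma(2B)^{j-i}$ and $|(U_0)_{jl}|\le\Gamma$.

We now use a graded diagonal scaling, in the spirit of Fisher and Fuller [18]. Put
$$
\omega:=\frac{\eta}{16\Gamma B},\qquad\Omega:=\operatorname{diag}(\omega,\dots,\omega^n),\qquad F(\xi):=\Omega\,g(\Omega\xi).
$$
Then
$$
(I+N)F'=\Omega^2(I+U),\qquad N:=\Omega N_0\Omega^{-1},\quad U:=\Omega^{-1}U_0\Omega .
$$
Summing over the diagonals of these matrices gives
$$
\|N\|\le4\Gamma\sum_{k\ge1}(2B\omega)^k\le\eta,\qquad\|U\|\le\Gamma\sum_{k\ge1}\omega^k\le\eta .
$$
By Lemma 2.3, $F$ satisfies (1.3).

Next, $\|(I+N_0)^{-1}\|=\|\Omega^{-1}(I+N)^{-1}\Omega\|\le2\omega^{-n}$. Thus $\|g'\|\le(\Gamma/\eta)^{O(n)}$. The same kind of bound holds for $\nabla t_j$ where $t_j\le1$. By (6.1), it then holds for the derivatives of $N_0$ and $U_0$, and hence for $g''$.

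We can therefore choose $\lambda,\beta>0$ with $\lambda,1/\beta\le(\Gamma/\eta)^{O(n)}$ such that $f(\xi):=\beta F(\lambda\xi)$ belongs to the stated class. These numbers depend only on $\Gamma$, $\eta$ and $n$. A query to $f$ is thus equivalent to a query to $g$. Put
$$
\varepsilon_0:=\beta(\omega/2)^n\ge(\eta/\Gamma)^{O(n)} . \tag{6.2}
$$
At a point corresponding to an $\varepsilon_0$-solution of $f$, we have $\|g\|\le2^{-n}$, and so $t_{n+1}\le1$.

*Part 2. A doubling argument.* Let $Q_j$ be the list of queries $x$ with $t_j(x)\le1$. Then $Q_1$ contains all queries, and $Q_{j+1}\subset Q_j$. If $x\notin Q_j$, then $g_l=x_l$ near $x$ for all $l\ge j$, so the answer does not depend on $a_j,\dots,a_n$. If $x\in Q_{j+1}$, then $t_j(x)\le1/2$, and therefore
$$
|x_j-a_j(x_{>j})|\le r_j . \tag{6.3}
$$
Call $x\in Q_j$ *fresh at level $j$* if its $j$th tail is at distance more than $4r_j$ from the $j$th tails of all earlier members of $Q_j$. Suppose that
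$$
|x_j-a_j(x_{>j})|\ge2r_j\quad\text{whenever $x$ is fresh at level } j\le n. \tag{6.4}
$$
We claim that $Q_{n+1}\ne\emptyset$ then implies $|Q_1|\ge2^n$.

Let $x\in Q_{j+1}$. Let $x'$ be the earliest member of $Q_j$ with $\|x'_{>j}-x_{>j}\|\le5r_j$; it exists because $x\in Q_j$. Then
$$
\|x'_{\ge j}-x_{\ge j}\|\ge r_j/(2\Gamma). \tag{6.5}
$$
Indeed, if (6.5) fails, the two tails are less than $r_j$ apart. By the choice of $x'$, it is then fresh at level $j$. But (6.1) and (6.3) give
$$
|x'_j-a_j(x'_{>j})|<r_j/2+r_j+r_j/2,
$$
which contradicts (6.4).

We now show by downward induction that $Q_j$ contains $2^{n+1-j}$ points whose parts $x_{\ge j}$ are at mutual distance at least $r_j/(2\Gamma)$. For $j=n+1$ this says that $Q_{n+1}\ne\emptyset$. Given such points in $Q_{j+1}$, replace each point $x$ by the pair $x,x'$. The members of a pair are separated by (6.5). Members of different pairs have $j$th tails at distance at least
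$$
r_{j+1}/(2\Gamma)-10r_j=r_j/2 .
$$
This completes the induction and proves the claim.

*Part 3. Enforcing (6.4).* Consider an algorithm with fewer than $2^n$ queries. For $z\in\mathbb R^{n-j}$ put
$$
\varphi_{j,z}(y):=r_j\,\chi\bigl(\|y-z\|^2/(4r_j^2)\bigr).
$$
This function equals $r_j$ for $\|y-z\|\le r_j$ and vanishes for $\|y-z\|\ge2r_j$. Its first two derivatives are bounded by an absolute constant.

Suppose first that the algorithm is deterministic. Start with all $a_j=0$. For each query $x$, examine $j=1,2,\dots,n$ in order, as long as $t_j(x)\le1$. If $x$ is fresh at level $j$, add $\pm2\varphi_{j,x_{>j}}$ to $a_j$, with the sign chosen so that (6.4) holds.

The supports of the functions added to $a_j$ are disjoint. Each new support also avoids the $j$th tails of all earlier members of $Q_j$. Hence no earlier answer changes, and (6.1) holds with an absolute constant $\Gamma$. By Part 2, the algorithm finds no $\varepsilon_0$-solution of the final map. By (6.2), $\varepsilon_0\ge c^n$ for some $c=c(K)>0$.

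Suppose now that the algorithm is randomized. Let $Z_j$ be a maximal $r_j$-separated subset of $\mathbb R^{n-j}$, and put
$$
a_j:=8^n\sum_{z\in Z_j}\zeta_{j,z}\,\varphi_{j,z},
$$
where the $\zeta_{j,z}$ are independent and uniform on $[-1,1]$. At most $5^n$ points of $Z_j$ lie within $2r_j$ of any point. So (6.1) holds with $\Gamma=O(40^n)$.

Process each query $x$ level by level. When it is found to lie in $Q_j$, reveal the coefficients $\zeta_{j,z}$ with $\|z-x_{>j}\|\le2r_j$. The revealed coefficients determine whether $x\in Q_{j+1}$, and in the end they determine the answer.

If $x$ is fresh at level $j$, choose $z\in Z_j$ within $r_j$ of $x_{>j}$. Its coefficient has not been revealed before, and it enters $a_j(x_{>j})$ with weight $8^nr_j$. The conditional probability that the inequality in (6.4) fails is therefore at most $2\cdot8^{-n}$. Summing over queries and levels, (6.4) fails with probability less than $2n2^n8^{-n}\le1/2$. By Part 2, there is an instance on which the algorithm finds an $\varepsilon_0$-solution with probability less than $1/2$. By (6.2), $\varepsilon_0\ge c^{n^2}$ after decreasing $c$ if necessary. □

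## 7. Some final remarks

Under the uniform condition (1.3) and a Lipschitz bound on the Jacobian, solvability of (1.1) is enough for global convergence, at a cost independent of the number of equalities. For $K>1$, the inequalities determine the main part of the cost. They produce the accuracy threshold $\sqrt{K^2-1}\,D$, and the exponent of $1/\varepsilon$ tends to $m$ as the order of smoothness grows.

For fixed $p$, we have not determined the exponent within the interval $[m,\,m+1/(p-1)]$. Algorithm 3.1 needs upper bounds for $K$, $M$, $R$ and $D$. Its step sizes were chosen for the worst-case analysis, and we report no numerical experiments. It would be useful to know whether a line search, such as the nonmonotone one in [2], can attain the same threshold without these constants.
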